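\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pref}{\pi_{\mathrm{ref}}}

\title{Pessimism from One Derivative: A Short Proof of Single-Policy Coverage
for Off-Policy Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for language models are often run on data generated by
another policy. Cao, Yuan and Xie recently proved that, under KL regularization,
lowering the grouped-mean baseline by a constant yields a regret bound that
depends on the coverage of the comparator alone. Their proof recasts the training
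loss as a game, applies a minimax theorem, and combines three uniform deviation
bounds. We give a short, self-contained proof with no game. We differentiate the
loss along the geometric path from the optimal policy to the learned one. The
derivative is a nonpositive sample average, and one exponential-moment bound turns
its sign into the regret guarantee. The argument gives explicit constants, needs
a weaker closure condition, and covers all comparators at once. Their all-policy
bound for the unshifted baseline also follows in a few lines.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for large language models frequently reuses responses
that the current model did not generate. The learner then meets the basic
difficulty of offline RL: the data say little about policies they do not cover.
Pessimistic algorithms handle this by competing with whichever policies are
covered \citep{jin2021,xie2021}. \citet{cao2026} showed that a very small change
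to policy gradient has the same effect. It suffices to regularize the return by a
KL term and lower the grouped-mean baseline by a constant, as in the asymmetric
REINFORCE (AsymRE) update of \citet{arnal2025}. Their main theorem, Theorem~5,
bounds the regret by $O(1/\sqrt n)$ under single-policy coverage.

Their proof, the only one we know, follows the approach of \citet{liu2024}. It
converts policies into reward models, writes the loss as a min-max problem, and
exchanges the two players by the theorem of \citet{fan1953}. It then identifies
the learned policy with a max-min solution and analyzes that solution using three
uniform deviation bounds. This takes nine intermediate results and an imported
change-of-measure lemma. \textbf{Can the guarantee be read directly from the
training loss?} We show that it can. Appendix~\ref{app:related} describes what we
borrow from earlier work.

\paragraph{Contributions}
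We reprove both finite-sample theorems of \citet{cao2026} from first principles.

\textit{(1) A direct proof of the single-policy bound.}
One scalar derivative replaces the reward class, the game and the minimax theorem.
One deviation bound replaces the three (Theorem~\ref{thm:main}). The two known
facts that we use, including the change of measure, are proved in full.

\textit{(2) Weaker hypotheses.}
The policy class need only contain geometric mixtures with the optimal policy. The
bound holds for all comparators on a single event, and needs no bound on their KL
divergence from the reference policy.

\textit{(3) The all-policy bound.}
The same two facts and a union bound give the guarantee for the unshifted baseline
(Theorem~\ref{thm:all}).

\section{Preliminaries}

We work in the setting of \citet{cao2026} and keep most of their notation.

\subsection{KL-Regularized RL}

\paragraph{The MDP}
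An episode has $H$ steps. It starts at $s_1\sim\rho$, moves deterministically by
$s_{h+1}=T_h(s_h,a_h)$, and earns rewards $r^*_h(s_h,a_h)\in[0,1]$, whose sum along
the trajectory $\tau$ is $R^*(\tau)$. A Markov policy $\pi$ has trajectory law
$\PP^\pi(\cdot|s_1)$, expectation $\E_\pi$ (which includes $s_1\sim\rho$), and
state-action marginals $d_h^\pi$. Every policy below takes only actions in the
support of a reference policy $\pref$. Functions of $\tau$ are considered only on
\emph{reference trajectories}, those in the support of $\PP^{\pref}$. The reader
may take the action set to be finite; otherwise, ratios of probabilities are
density ratios.

\paragraph{Regularized return and coverage}
For $\beta>0$, let
\[
R^*_{\pi,\beta}(\tau):=R^*(\tau)-\beta\log\frac{\PP^\pi(\tau|s_1)}{\PP^{\pref}(\tau|s_1)},
\qquad J_\beta(\pi):=\E_\pi[R^*_{\pi,\beta}].
\]
We write $\pi^*$ for the soft-optimal policy, which maximizes $J_\beta$; its
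formula is recalled in Appendix~\ref{app:technical}. The coverage of $\pi$ by the
behavior policy $\mu$ is measured by
\[
C_\pi:=\sum_{h=1}^H\chi^2(d_h^\pi\|d_h^\mu).
\]

\subsection{Data and Objectives}

\paragraph{Groups}
A \emph{group} consists of $s_1\sim\rho$ and $m\ge2$ independent trajectories
$\tau^1,\dots,\tau^m\sim\PP^\mu(\cdot|s_1)$. The dataset $D$ contains $n$
independent groups. For a function of a group, $\E_D$ denotes its average over $D$
and $\E$ its expectation over a fresh group.

\paragraph{Losses}
Let $\widehat{\mathrm{Var}}(f):=\frac1{m-1}\sum_j\big(f(\tau^j)-\frac1m\sum_kf(\tau^k)\big)^2$
be the sample variance within a group. For a policy $\nu$ and $\eta>0$, define
\[
\mathcal E_D(\nu):=\E_D\big[\widehat{\mathrm{Var}}(R^*_{\nu,\beta})\big],
\qquad
\mathcal L_D(\nu):=\E_D\Big[-\frac\beta m\sum_{j=1}^m\log\PP^\nu(\tau^j|s_1)\Big]
+\eta\,\mathcal E_D(\nu).
\]
These are the losses $\mathcal E_{D,\mathrm{VM}}$ and
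$\mathcal L_{D,\mathrm{SFT+VM}}$ of \citet{cao2026}. Up to positive factors, their
gradients are the policy gradient updates with the grouped-mean baseline and with
that baseline lowered by $\frac{m-1}{2m\eta}$, respectively. Both theorems concern
minimizers over a class $\Pi$ that satisfies the following condition.

\begin{assumption}\label{as:basic}
We have $\pi^*\in\Pi$, and
$\big|\beta\log\frac{\PP^\nu(\tau|s_1)}{\PP^{\pref}(\tau|s_1)}\big|\le B$ for every
$\nu\in\Pi$ and every reference trajectory $\tau$.
\end{assumption}

\paragraph{The log-ratio}
Put $K:=H+B\ge1$. Our analysis uses the log-ratio of a policy to $\pi^*$ and three
statistics of a group built from it:
\begin{gather*}
g_\nu(\tau):=\beta\log\frac{\PP^\nu(\tau|s_1)}{\PP^{\pi^*}(\tau|s_1)},\\
\bar g_\nu:=\frac1m\sum_{j=1}^mg_\nu(\tau^j),\qquad
v_\nu:=\widehat{\mathrm{Var}}(g_\nu),\qquad
X_\nu:=\E_\nu[g_\nu|s_1]-\bar g_\nu .
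\end{gather*}

\section{The Shifted Baseline: Single-Policy Coverage}\label{sec:main}

We will compare the learned policy only with policies on the path that joins it to
$\pi^*$. Accordingly, we ask only that these paths stay in $\Pi$.

\begin{assumption}\label{as:star}
For every $\nu\in\Pi$ and $t\in[0,1]$, some $\nu_t\in\Pi$ satisfies
$\PP^{\nu_t}(\tau|s_1)\propto\PP^\nu(\tau|s_1)^t\,\PP^{\pi^*}(\tau|s_1)^{1-t}$ for
all $s_1$.
\end{assumption}

Let $\mathrm{dist}(\nu,\nu')$ be the supremum of
$|\log(\PP^\nu(\tau|s_1)/\PP^{\nu'}(\tau|s_1))|$ over reference trajectories. Let
$N=N(\Pi,1/n)$ be the least size of a $1/n$-cover of $\Pi$ in this distance, with
centers in $\Pi$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:basic} and~\ref{as:star} hold. Let $\beta\le1$,
$\eta=\sqrt n$, $\zeta\in(0,1)$, and let $\hat\pi$ minimize $\mathcal L_D$ over
$\Pi$. With probability at least $1-\zeta$, every policy $\pi$ supported on $\pref$
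satisfies
\[
J_\beta(\pi)-J_\beta(\hat\pi)\le\frac1{\sqrt n}
\left(\frac14\sum_{h=1}^H\chi^2(d^\pi_h\|d^\mu_h)+16(H+B)^2\log\frac N\zeta+21(H+B)\right).
\]
\end{theorem}

\begin{proof}[Proof sketch]
With $\varepsilon_n:=(16K^2\log(N/\zeta)+21K)/\sqrt n$, the proof is the chain
\begin{equation}\label{eq:chain}
J_\beta(\pi)-J_\beta(\hat\pi)-\frac{C_\pi}{4\eta}
\ \overset{\text{(a)}}{\le}\ \E[X_{\hat\pi}+\eta v_{\hat\pi}]
\ \overset{\text{(b)}}{\le}\ \E_D[X_{\hat\pi}+2\eta v_{\hat\pi}]+\varepsilon_n
\ \overset{\text{(c)}}{\le}\ \varepsilon_n .
\end{equation}
Step (a) changes measure from $\pi$ to $\mu$, and step (b) is a lower-tail bound
for a sample average. For (c), that average is exactly the derivative of
$t\mapsto\mathcal L_D(\hat\pi_t)$ at its minimizer $t=1$. The expectation under
$\hat\pi$ is part of this derivative and is never transferred to $\mu$, which is
why $\hat\pi$ need not be covered. Appendix~\ref{app:main} gives the full proof.
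\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~5 of \citet{cao2026}. That theorem assumes
Assumption~\ref{as:basic} and closure under geometric mixtures of \emph{all} pairs
in $\Pi$, which imply Assumption~\ref{as:star}. It concludes that the regret is
$\lesssim(C_\pi+K^2\log(N/\zeta))/\sqrt n$ for a fixed comparator of bounded KL
divergence. Our term $21K$ is at most $31K^2\log(N/\zeta)$ whenever $N/\zeta\ge2$.
In the degenerate case $N=1$, $\zeta>1/2$, their logarithm has to be read as
$\log(2N/\zeta)$, in keeping with the rescaling of $\zeta$ that ends their
proof.\footnote{No bound can vanish as $\zeta\to1$. Take $H=n=\beta=1$, $m=3$, one
state, two actions, zero reward, and $\pi=\mu=\pref=\pi^*$ uniform. Let $\Pi$
consist of the policies with probabilities in $[1/4,3/4]$, so that $N=1$ and
$C_\pi=0$. On each of the eight datasets the action counts differ, so
$\mathcal L_D$ has nonzero derivative at $\pi^*$ and the regret is positive.}
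\end{remark}

\begin{remark}
Assumption~\ref{as:star} and the optimality of $\hat\pi$ are used only in step (c).
The bound therefore holds for any $\hat\pi\in\Pi$ whose loss cannot be lowered by a
small move along its path toward $\pi^*$. We do not address the question of
\citet{cao2026} whether closure can be dropped altogether.
\end{remark}

\section{The Unshifted Baseline: All-Policy Coverage}\label{sec:all}

Without the shift, the loss is nonnegative and equals zero at $\pi^*$ on every
dataset. This leads to a short proof of Theorem~3 of \citet{cao2026}, with $C$ in
place of their $1+C$.

\begin{theorem}\label{thm:all}
Suppose Assumption~\ref{as:basic} holds, $\Pi$ is finite, and $C_\nu\le C<\infty$
for all $\nu\in\Pi$. If $\hat\pi$ minimizes $\mathcal E_D$ over $\Pi$, then with
probability at least $1-\zeta$,
\[
J_\beta(\pi^*)-J_\beta(\hat\pi)\le(H+B)\sqrt{\frac{8C\log(|\Pi|/\zeta)}n}.
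\]
\end{theorem}

\begin{proof}[Proof sketch]
The statistic $v_{\hat\pi}$ vanishes on all $n$ groups, which is unlikely unless
its mean is small. Changing measure from both $\hat\pi$ and $\pi^*$ to $\mu$ then
bounds the regret. The details are in Appendix~\ref{app:all}.
\end{proof}

\section{Conclusion}

The single-policy guarantee for a shifted baseline follows from first-order
optimality in one direction. Along the geometric path from $\pi^*$ to $\hat\pi$,
the likelihood term of the loss contains a log-normalizer. Its derivative at
$\hat\pi$ is $\E_{\hat\pi}[g_{\hat\pi}|s_1]$, the regret of $\hat\pi$ from the
initial state $s_1$. Optimality thus bounds the regret on the sampled initial
states by statistics of the behavior data, and a change of measure for the
comparator does the rest.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Likelihood Regularization as Pessimism}
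The losses and both guarantees are due to \citet{cao2026}. Their max-min analysis
descends from that of \citet{liu2024} for preference data, and \citet{cen2024}
prove a saddle-point property for a similar objective. Our step (c) is related to
this property. In the game of \citet{cao2026}, testing the saddle point against the
true reward gives $\E_D[X_{\hat\pi}+\eta v_{\hat\pi}]\le0$. Obtaining such
inequalities from first-order conditions is standard in convex analysis. Our
observation is that this one inequality suffices, so the max-min problem never has
to be introduced. For preference data, \citet{huang2024} show that likelihood
regularization can fail to give a single-policy guarantee on nonconvex classes.

\paragraph{Soft Optimality and Change of Measure}
Lemma~\ref{lem:ratio} collects standard consequences of the path consistency of
$\pi^*$ \citep{nachum2017}, which \citet{cao2026} also use. Change of trajectory
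measure at a state-action price was introduced by \citet{jia2025} and sharpened by
\citet[Lemma~1]{yuan2025}. Lemma~\ref{lem:measure} is a centered form of the latter
for deterministic transitions. We claim no novelty for these two lemmas or their
proofs.

\paragraph{Statistical Learning}
Comparing an empirical minimizer with points on a segment, and using the resulting
quadratic term to absorb fluctuations, is familiar from offset analyses of least
squares \citep{liang2015}. Step (b) is the usual exponential-moment calculation
behind Bernstein's inequality. The union bound in the proof of
Theorem~\ref{thm:all} is the classical one for consistent learners
\citep{blumer1987}.

\section{Technical Lemmas}\label{app:technical}

Assumption~\ref{as:basic} is in force from here on. The first lemma expresses the
losses and the regret through $g_\nu$.

\begin{lemma}\label{lem:ratio}
For every $\nu\in\Pi$ and every policy $\pi$, we have $|g_\nu|\le K$ and
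\begin{gather}
\mathcal E_D(\nu)=\E_D[v_\nu],\qquad
\mathcal L_D(\nu)=\mathcal L_D(\pi^*)+\E_D[\eta v_\nu-\bar g_\nu],\label{eq:loss}\\
J_\beta(\pi)-J_\beta(\nu)\le\E_\nu[g_\nu]-\E_\pi[g_\nu].\label{eq:regret}
\end{gather}
\end{lemma}

\begin{proof}
The soft-optimal policy is given by the backward recursion
\[
\pi^*_h(a|s)=\pi_{\mathrm{ref},h}(a|s)\,e^{r^*_h(s,a)/\beta}\,
\frac{Z_{h+1}(T_h(s,a))}{Z_h(s)},
\]
where $Z_{H+1}=1$ and $Z_h(s)$ is the normalizer. Multiplying over $h$ gives
$\PP^{\pi^*}=\PP^{\pref}e^{R^*/\beta}/Z_1(s_1)$. Hence, for every policy $\pi$,
\begin{equation}\label{eq:path}
R^*_{\pi,\beta}(\tau)=\beta\log Z_1(s_1)-g_\pi(\tau).
\end{equation}
Since $Z_1(s_1)=\E_{\pref}[e^{R^*/\beta}|s_1]$, both $\beta\log Z_1$ and $R^*$ lie
in $[0,H]$, and so $|g_\nu|\le H+B$. A sample variance ignores signs and additive
functions of $s_1$, so \eqref{eq:path} gives $\mathcal E_D(\nu)=\E_D[v_\nu]$. The
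second identity in \eqref{eq:loss} then follows from the definition of $g_\nu$,
because $g_{\pi^*}=0$.

Taking expectations in \eqref{eq:path} gives
$J_\beta(\pi)=J_\beta(\pi^*)-\E_\pi[g_\pi]$. Both $\E_\pi[g_\pi]$ and
$\E_\pi[g_\pi-g_\nu]$ are $\beta$ times a KL divergence, hence nonnegative. The
first fact confirms that $\pi^*$ is optimal. The second gives
$J_\beta(\pi)-J_\beta(\nu)=\E_\nu[g_\nu]-\E_\pi[g_\pi]\le\E_\nu[g_\nu]-\E_\pi[g_\nu]$.
\end{proof}

The bound $|g_\nu|\le K$ and the pairwise formula for the sample variance give
\begin{equation}\label{eq:bounds}
|X_\nu|\le2K,\qquad
0\le v_\nu=\frac1{m(m-1)}\sum_{j\ne k}\frac{(g_\nu(\tau^j)-g_\nu(\tau^k))^2}2\le2K^2 .
\end{equation}

\begin{lemma}[Change of measure]\label{lem:measure}
If $\nu\in\Pi$ and $C_\pi<\infty$, then
$|\E_\pi[g_\nu]-\E_\mu[g_\nu]|\le\sqrt{C_\pi\,\E[v_\nu]}$.
\end{lemma}

\begin{proof}
Write $g_\nu=\sum_hf_h(s_h,a_h)$ with $f_h=\beta\log(\nu_h/\pi^*_h)$. Let $u_h(s)$
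be the expectation of $f_h+\dots+f_H$ when $\mu$ is run from state $s$ at step $h$,
and let $u_{H+1}=0$. Set $A_h:=f_h(s_h,a_h)+u_{h+1}(T_h(s_h,a_h))-u_h(s_h)$, a
function of $(s_h,a_h)$. Telescoping gives
\[
g_\nu=u_1(s_1)+\sum_hA_h .
\]
Under $\mu$, each $A_h$ has mean zero given the history up to $s_h$, so the $A_h$
are orthogonal. As the sample variance is unbiased,
$\E[v_\nu]=\E_\mu[(g_\nu-u_1(s_1))^2]=\sum_h\E_\mu[A_h^2]$. Let $w_h$ be the density
of $d^\pi_h$ with respect to $d^\mu_h$, so that $C_\pi=\sum_h\E_\mu[(w_h-1)^2]$. The
initial state has the same law under both policies, so
\[
\E_\pi[g_\nu]-\E_\mu[g_\nu]=\sum_h\E_\mu[(w_h-1)A_h].
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $N$ and $C_\pi$ are finite. We prove the three inequalities in
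\eqref{eq:chain}.

\medskip\noindent\emph{(a) Change of measure.}
Let $\nu\in\Pi$. Since $\E[X_\nu]=\E_\nu[g_\nu]-\E_\mu[g_\nu]$, inequality
\eqref{eq:regret} and Lemma~\ref{lem:measure} give
\[
J_\beta(\pi)-J_\beta(\nu)\le\E[X_\nu]+\sqrt{C_\pi\,\E[v_\nu]}
\le\E[X_\nu+\eta v_\nu]+\frac{C_\pi}{4\eta}.
\]

\medskip\noindent\emph{(b) Concentration.}
Let $\Delta(\nu):=\E[X_\nu+\eta v_\nu]-\E_D[X_\nu+2\eta v_\nu]$. We show that, with
probability at least $1-\zeta$, $\Delta(\nu)\le\varepsilon_n$ for all $\nu\in\Pi$.

Fix $\nu$, and put $Y:=X_\nu+2\eta v_\nu$ and $\lambda:=1/(16\eta K^2)$. By
\eqref{eq:bounds} and $\eta,K\ge1$, we have $|\lambda Y|\le1$ and
\[
\lambda Y^2\le\lambda\,(8K^2+16\eta^2K^2v_\nu)=\frac1{2\eta}+\eta v_\nu .
\]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E[e^{-\lambda Y}]\le1+\frac\lambda{2\eta}-\lambda\,\E[X_\nu+\eta v_\nu]
\le\exp\Big(\frac\lambda{2\eta}-\lambda\,\E[X_\nu+\eta v_\nu]\Big).
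\]
The groups are independent, so $\exp\big(n\lambda(\Delta(\nu)-\frac1{2\eta})\big)$
has mean at most $1$. By Markov's inequality and a union bound, with probability at
least $1-\zeta$, all $N$ centers $\nu'$ of a fixed $1/n$-cover satisfy
\[
\Delta(\nu')\le\frac1{2\eta}+\frac{\log(N/\zeta)}{n\lambda}
=\frac{1/2+16K^2\log(N/\zeta)}{\sqrt n}.
\]
Now take any $\nu\in\Pi$ and a center $\nu'$ within distance $1/n$. Then
$|g_\nu-g_{\nu'}|\le\beta/n\le1/n$ and
$\|\PP^\nu(\cdot|s_1)-\PP^{\nu'}(\cdot|s_1)\|_1\le e^{1/n}-1\le2/n$. The definition
of $X_\nu$ and the pairwise formula in \eqref{eq:bounds} give, on every group,
\[
|X_\nu-X_{\nu'}|\le\frac2n+\frac{2K}n\le\frac{4K}n,\qquad
|v_\nu-v_{\nu'}|\le\frac12\cdot4K\cdot\frac2n=\frac{4K}n .
\]
Hence
$\Delta(\nu)\le\Delta(\nu')+(2+3\eta)\,4K/n\le\Delta(\nu')+20K/\sqrt n\le\varepsilon_n$.

\medskip\noindent\emph{(c) The derivative.}
Write $g=g_{\hat\pi}$, and let $\hat\pi_t\in\Pi$ be given by
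Assumption~\ref{as:star}. Its trajectory law is proportional to
$\PP^{\pi^*}e^{tg/\beta}$, so
\[
g_{\hat\pi_t}=tg-\psi_t(s_1),\qquad
\psi_t(s_1):=\beta\log\E_{\pi^*}[e^{tg/\beta}|s_1].
\]
The term $\psi_t(s_1)$ is constant within a group, so \eqref{eq:loss} becomes
\[
\mathcal L_D(\hat\pi_t)=\mathcal L_D(\pi^*)
+\E_D\big[\psi_t(s_1)-t\,\bar g_{\hat\pi}+\eta t^2v_{\hat\pi}\big].
\]
This smooth function of $t\in[0,1]$ is smallest at $t=1$, where it equals
$\mathcal L_D(\hat\pi)$. Its derivative there is therefore nonpositive. Since
$\PP^{\pi^*}e^{g/\beta}=\PP^{\hat\pi}$, we have
$\partial_t\psi_t(s_1)|_{t=1}=\E_{\hat\pi}[g|s_1]$, and thus
\[
\E_D[X_{\hat\pi}+2\eta v_{\hat\pi}]\le0 .
\]

Applying (a) and (b) with $\nu=\hat\pi$ now gives \eqref{eq:chain}. The event in (b)
does not involve $\pi$, so the bound holds for all comparators at once.
\end{proof}

\section{Proofs from Section~\ref{sec:all}}\label{app:all}

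\begin{proof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:loss}, $\E_D[v_{\hat\pi}]\le\E_D[v_{\pi^*}]=0$, so $v_{\hat\pi}$
vanishes on every group in $D$. For a fixed $\nu\in\Pi$, \eqref{eq:bounds} gives
$\Pr(v_\nu>0)\ge\E[v_\nu]/(2K^2)$. Thus $v_\nu$ vanishes on all $n$ groups with
probability at most $\exp(-n\E[v_\nu]/(2K^2))$. By a union bound, with probability
at least $1-\zeta$ we have $\E[v_{\hat\pi}]\le2K^2\log(|\Pi|/\zeta)/n$. Now use
\eqref{eq:regret}, and apply Lemma~\ref{lem:measure} once with $\pi=\hat\pi$ and
once with $\pi=\pi^*$:
\[
J_\beta(\pi^*)-J_\beta(\hat\pi)
\le\E_{\hat\pi}[g_{\hat\pi}]-\E_{\pi^*}[g_{\hat\pi}]
\le2\sqrt{C\,\E[v_{\hat\pi}]}
\le K\sqrt{\frac{8C\log(|\Pi|/\zeta)}n}.\qedhere
\]
\end{proof}

\end{document}
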